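\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathbf e}
\newcommand{\f}{\mathbf f}
\newcommand{\Cb}{\mathbf C}
\newcommand{\I}{\mathbf I}
\newcommand{\N}{\mathbf N}
\newcommand{\Q}{\mathbf Q}
\newcommand{\U}{\mathbf U}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Minimal supports of optimal row-column designs in heteroscedastic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far optimal approximate designs can be sparsified in the model with $v$ treatments, treatment-dependent variances and two qualitative covariates with $r\le c$ levels. All treatment and covariate contrasts are of interest, and the criterion is any Kiefer criterion other than $E$-optimality. Linear programming guarantees an optimal design with at most $rc+(v-1)(r+c-1)$ support points. We prove that for almost all variances at least $rc+(v-1)c+r-g$ points are needed, where $g=\gcd(r,c)$, and that this number suffices if and only if $v=2$ or $r$ divides $c$. In the remaining cases the minimum exceeds it by a quantity of exact order $g+r^{(v-2)/(v-1)}$ for fixed $v$, provided that every optimal precision-weighted treatment proportion is at least $6/r$. If instead one of these proportions exceeds $1-1/r$, and $r$ and $c$ are coprime, the linear programming guarantee cannot be improved at all.
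\end{abstract}

\section{Introduction}

When treatments with unequal variances are compared in the presence of covariates, an optimal approximate design can often be found in product form. This was shown for $D$-optimality by \cite{Atkinson15} and \cite{WangAi}, and for eigenvalue-based criteria by \cite{Rosa19}. A product design combines each treatment with each selected covariate value. Its large support is an obstacle in practice: efficient rounding (\cite{PukelsheimRieder}), for instance, needs at least one trial for every support point.

Following \cite{RosaHarman}, \cite{Rosa19} therefore replaced the product design by a vertex of a polytope of optimal designs, computed by linear programming. His examples include the row-column model, in which the covariates are two qualitative factors with $r\le c$ levels. With $v$ treatments, the product design has $vrc$ support points, whereas a vertex has at most
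\begin{equation}\label{eLP}
rc+(v-1)(r+c-1).
\end{equation}
Different vertices can have supports of different sizes, so this leaves open how sparse an optimal design can be. In the terminology of \cite{FarrellEA}, the question concerns the absolutely minimal optimal designs. \cite{HarmanEA} developed a general theory of polytopes of optimal designs and found such designs in several small regression models by enumerating the vertices. Their general bounds are the number of parameters from below and the rank of the constraints from above; in the row-column model, the latter is again \eqref{eLP}.

The relevant polytope is a planar three-way transportation polytope (see \cite{DeLoeraKim}). The two-way analogue of the question was settled by \cite{Loukaki} and \cite{EtkindLev}: a nonzero nonnegative $r\times c$ matrix with constant row sums and constant column sums has at least $r+c-g$ positive entries, where $g=\gcd(r,c)$, and this is attained. An optimal row-column design amounts to a decomposition of the matrix of ones into $v$ such matrices. For coprime $r$ and $c$, one might thus expect every treatment after the first to cost $r+c-1$ points, as in \eqref{eLP}. This is indeed so when one treatment dominates the design (Section \ref{sArrays}).

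In this paper, we show that the answer is different when each treatment has an optimal proportion, weighted by its precision, of at least $6/r$. Consider any Kiefer criterion other than $E$-optimality, for all treatment and covariate contrasts. For fixed $v\ge3$, coprime $r$ and $c$, and almost all variances satisfying the condition on the proportions, the smallest support of an optimal design has size
\begin{equation}\label{eMain}
rc+(v-1)c+r-1+\Theta\big(r^{(v-2)/(v-1)}\big).
\end{equation}
The term $rc$ is unavoidable, because every cell must be used. For $c$ close to $r$, the number of further points drops from about $2(v-1)r$ in \eqref{eLP} to about $vr$. Theorem \ref{tMain} gives the result for arbitrary $g$.

The fractional power in \eqref{eMain} is the surface area of a $(v-1)$-dimensional cube of volume $r$. In Section \ref{sLower}, we show that the weights of a sparse optimal design form a subset of a $(v-1)$-dimensional grid, whose projections must be paid for with additional support points. In Section \ref{sUpper}, we obtain matching designs by arranging the rows into a cube. Section \ref{sExamples} applies the results to $A$- and $D$-optimality and improves the row-column design computed by \cite{Rosa19}.

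\subsection{Notation}

We write $\e_i$ for the $i$th unit vector, $\1$ for a vector of ones and $\I$ for an identity matrix. The fractional part of $t$ is $\{t\}$. Throughout, $v\ge2$, $2\le r\le c$, and
$$
d=v-1,\qquad g=\gcd(r,c),\qquad n=r/g,\qquad S_0=rc+(v-1)c+r-g.
$$
The indices $i$, $j$ and $k$ refer to treatments, rows and columns. A pair $(j,k)$ is a \emph{cell}, and a \emph{line} is a row or a column. A vector $p=(p_1,\ldots,p_v)^T$ is \emph{generic} if its entries are linearly independent over the rationals. The \emph{cycle rank} of a graph is its number of edges, minus its number of vertices, plus its number of components.

\subsection{The model}

The response to treatment $i$ in cell $(j,k)$ is
$$
y(i,j,k)=\tau_i+\mu+\eta_j+\beta_k+\varepsilon(i,j,k).
$$
The errors are uncorrelated, with mean zero and variances $\sigma^2/\lambda_i$, where $\lambda_1,\ldots,\lambda_v>0$ are known. A design $\xi$ is a probability measure on the triples $(i,j,k)$.

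The system of interest $\vartheta$ consists of $\Q^T\tau$, $\kappa\U_r^T\eta$ and $\kappa\U_c^T\beta$. Here $\Q$ is any $v\times(v-1)$ matrix of full column rank with $\Q^T\1=\mathbf 0$, the columns of $\U_m$ form an orthonormal basis of $\1^\perp\subset\R^m$, and $\kappa>0$ measures the relative importance of the covariates. For $\kappa=1$, the covariate part is equivalent to the centered effects in Example 2 of \cite{Rosa19}.

Let $\N(\xi)$ be the information matrix for $\vartheta$. For $q\in(-\infty,0]$, a design is $\Phi_q$-optimal if it maximizes $\Phi_q(\N(\xi))$, where
$$
\Phi_0(\N)=(\det\N)^{1/s},\qquad \Phi_q(\N)=\big(s^{-1}\tr\N^q\big)^{1/q}\quad(q<0)
$$
for a positive definite $s\times s$ matrix $\N$, and $\Phi_q(\N)=0$ for singular $\N$. The values $q=0$ and $q=-1$ give $D$- and $A$-optimality. Optimal designs exist, and $\N(\xi)$ is concave in $\xi$; see \cite{puk}.

\section{Optimal designs as arrays}
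\label{sArrays}

Let $p$ be a positive probability vector. A \emph{$p$-array} is a family of numbers $X_{ijk}\ge0$ satisfying
\begin{equation}\label{eArray}
\sum_i X_{ijk}=1,\qquad \sum_j X_{ijk}=rp_i,\qquad \sum_k X_{ijk}=cp_i.
\end{equation}
We call $X_{ijk}$ the amount of treatment $i$ in cell $(j,k)$. The array $X_{ijk}=p_i$ corresponds to a product design. Let $S(p;r,c)$ be the least number of positive entries of a $p$-array.

The first proposition reduces the design problem to the study of $S(p;r,c)$. Its proof follows the usual symmetrization for additive models (cf.\ \cite{Schwabe}, \cite{Rosa19}), with attention to the case of equality.

\begin{proposition}\label{pArrays}
Let $q\in(-\infty,0]$. There is a positive probability vector $p^*$ such that $\xi$ is $\Phi_q$-optimal if and only if $\xi(i,j,k)$ is proportional to $X_{ijk}/\lambda_i$ for some $p^*$-array $X$. For Lebesgue almost every $\lambda$, the vector $p^*$ is generic.
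\end{proposition}

\begin{proof}
Put $\Lambda=\sum_{i,j,k}\lambda_i\xi(i,j,k)$ and $\pi(i,j,k)=\lambda_i\xi(i,j,k)/\Lambda$. Let $p$, $a$ and $b$ be the treatment, row and column marginals of $\pi$; then $\Lambda^{-1}=\sum_ip_i/\lambda_i$. With $\Q^+=(\Q^T\Q)^{-1}\Q^T$, the mean response is an intercept plus $\f^T\vartheta$, where $\f(i,j,k)$ has the blocks $\Q^+\e_i$, $\kappa^{-1}\U_r^T\e_j$ and $\kappa^{-1}\U_c^T\e_k$. Eliminating the intercept gives $\N(\xi)=\Lambda\operatorname{Cov}_\pi(\f)$. We may suppose that this matrix is nonsingular, so that $p>0$. The first diagonal block of $\operatorname{Cov}_\pi(\f)$ is
$$
\Q^+(\diag(p)-pp^T)(\Q^+)^T=(\Q^T\diag(p)^{-1}\Q)^{-1}=:\Cb(p).
$$

Average $\N(\xi)$ over conjugation by $\diag(\I,\mathbf O_1,\mathbf O_2)$, with $\mathbf O_1$ and $\mathbf O_2$ orthogonal. The result is
$$
\Lambda\diag\Big(\Cb(p),\ \frac{1-\|a\|^2}{\kappa^2(r-1)}\I,\ \frac{1-\|b\|^2}{\kappa^2(c-1)}\I\Big).
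$$
The criterion is an increasing function of $\log\det\N$ or of $-\tr\N^q$, which are orthogonally invariant, strictly concave and strictly increasing. Since $\|a\|^2\ge1/r$ and $\|b\|^2\ge1/c$, it follows that
\begin{equation}\label{ePsi}
\Phi_q(\N(\xi))\le\frac{\psi(p)}{\sum_ip_i/\lambda_i},\qquad
\psi(p):=\Phi_q\Big(\diag\Big(\Cb(p),\frac{\1^Tp}{\kappa^2r}\I,\frac{\1^Tp}{\kappa^2c}\I\Big)\Big).
\end{equation}
Equality holds exactly when $a$ and $b$ are uniform and the off-diagonal blocks vanish. The latter means that all two-way marginals of $\pi$ are product measures. Thus equality holds if and only if $rc\,\pi$ is a $p$-array.

By strict concavity, all optimal designs have the same information matrix, which determines $\Lambda$ and all $p_ip_l$ with $i\ne l$. For $v\ge3$, this determines $p$. For $v=2$, it does so unless $\lambda_1=\lambda_2$, in which case $p_1=p_2=1/2$ is the only maximizer. Hence the bound in \eqref{ePsi} has a unique maximizer $p^*$, and the first claim follows.

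With $\Cb(p)=(\Q^T\diag(p)^{-1}\Q)^{-1}$, the function $\psi$ is smooth and homogeneous of degree one on the positive orthant. The gradient of the bound in \eqref{ePsi} therefore vanishes at $p^*$, that is,
\begin{equation}\label{eGrad}
(1/\lambda_1,\ldots,1/\lambda_v)^T=t\,\nabla\psi(p^*)\quad\text{for some }t>0.
\end{equation}
The nongeneric vectors form a null subset of the simplex. The smooth map $(t,p)\mapsto t\nabla\psi(p)$ between $v$-dimensional manifolds takes null sets to null sets, which proves the second claim.
\end{proof}

If $w_i^*$ is the optimal proportion of trials with treatment $i$, then $p_i^*$ is proportional to $\lambda_iw_i^*$. We call $p_1^*,\ldots,p_v^*$ the optimal \emph{precision-weighted proportions}.

\begin{proposition}\label{pSimple}
For every $p$, we have $S(p;r,c)\le rc+(v-1)(r+c-g)$. Equality holds if $\max_ip_i>1-1/r$.
\end{proposition}

\begin{proof}
In \eqref{eArray}, the row and column equations for treatment $v$ are redundant, and so is one equation for each other treatment. The rank of the system, and hence the support size of a vertex, is therefore at most \eqref{eLP}. This holds for arrays of all sizes.

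Cut $[0,g]$ into intervals of lengths $gp_1,\ldots,gp_v$, and also into $g$ unit intervals. The lengths of the intersections give $g$ probability vectors with at most $g+v-1$ positive entries in total. Arrange these vectors in a Latin square of order $g$. Replace each cell, containing a vector with $v'$ positive entries, by a vertex array of size $(r/g)\times(c/g)$ for that vector. This block has at most $rc/g^2+(v'-1)(r/g+c/g-1)$ positive entries. The blocks form a $p$-array, and the numbers $v'-1$ sum to at most $g(v-1)$, which gives the inequality.

If $p_i>1-1/r$, then every column contains more than $r-1$ units of treatment $i$, so this treatment occurs in all $rc$ cells. Each other treatment occurs in at least $r+c-g$ cells, by the theorem of \cite{Loukaki} and \cite{EtkindLev} stated in the introduction.
\end{proof}

\section{Lower bounds}
\label{sLower}

In this section, $p$ is generic and $X$ is a $p$-array with $S_0+\Delta$ positive entries. We reduce the entries modulo a subgroup of $\R$ and count components of graphs. Both devices were used for two-way arrays by \cite{EtkindLev}; here they serve to compare the graphs of the treatments with the graphs of the columns.

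Let $\Gamma=\Z+rp_1\Z+\cdots+rp_v\Z$. Denote the classes of $X_{ijk}$ and $cp_i$ in $\R/\Gamma$ by $x_{ijk}$ and $u_i$. Then \eqref{eArray} gives
\begin{equation}\label{eMod}
\sum_ix_{ijk}=0,\qquad\sum_jx_{ijk}=0,\qquad\sum_kx_{ijk}=u_i.
\end{equation}

\begin{lemma}\label{lGroup}
Each $u_i$ has order $n$, and the sum of any $v-1$ of the groups $\Z u_i$ is direct.
\end{lemma}

\begin{proof}
We have $nu_i=0$ because $r$ divides $nc$. Suppose that $\sum_ia_iu_i=0$ with integers $a_i$, one of which is zero. Then $\sum_ia_icp_i=t+\sum_it_irp_i$ for some integers $t,t_i$. Since $\sum_ip_i=1$ and $p$ is generic, $a_ic=t+t_ir$ for all $i$. The zero coefficient shows that $r\mid t$. Hence $r\mid a_ic$, that is, $n\mid a_i$ for all $i$.
\end{proof}

For each treatment $i$, let $G_i$ be the bipartite graph that joins row $j$ to column $k$ by an edge labelled $x_{ijk}$ whenever $x_{ijk}\ne0$. Its vertices are all the rows and the non-isolated columns. If a vertex set $W$ contains $\rho(W)$ rows, then subtracting its column equations in \eqref{eMod} from its row equations gives
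\begin{equation}\label{eCut}
\rho(W)\,u_i=\sum_{j\in W,\ k\notin W}x_{ijk}-\sum_{j\notin W,\ k\in W}x_{ijk}.
\end{equation}
In particular, the number of rows in each component is a positive multiple of $n$. Thus $G_i$ has $m_i\le g$ components. Let $z_i$ be its cycle rank, and put
$$
\delta_i=z_i+g-m_i\ge z_i.
$$

For each column $k$, let $H_k$ be the bipartite graph that joins treatment $i$ to row $j$ whenever $x_{ijk}\ne0$, with isolated vertices removed. We call the column \emph{regular} if $H_k$ is a single cycle through all $v$ treatments.

\begin{lemma}\label{lCount}
We have $0\le\sum_i\delta_i\le v\Delta$. If $v\ge3$, then at least $r-g-(v+2)\Delta$ columns are regular.
\end{lemma}

\begin{proof}
Consider the larger graph on all treatments and rows that joins $i$ to $j$ whenever $X_{ijk}\ne0$. A component with treatment set $I$ and row set $J$ satisfies $r\sum_{i\in I}p_i=|J|$. As $p$ is generic, this graph is connected. It thus has $r+v-1+e_k$ edges, where $e_k\ge0$ is its cycle rank. Summing over $k$ yields
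\begin{equation}\label{eExcess}
\sum_ke_k=r-g+\Delta.
\end{equation}

Let $H_k$ contain $t_k$ treatments, and let $\omega_k$ be the sum of $\deg(i)-1$ over these treatments. By \eqref{eMod}, all degrees in $H_k$ are at least two. If $H_k$ is nonempty, its cycle rank therefore lies between $1$ and $e_k$, and the nonnegative numbers $\deg-2$ sum to at most $2(e_k-1)$ over its vertices. In that case
\begin{equation}\label{eOmega}
\omega_k\le t_k+2(e_k-1),\qquad ve_k-\omega_k\ge(v-t_k)+(v-2)(e_k-1).
\end{equation}
If $H_k$ is empty, then $\omega_k=0$. Hence $\zeta_k:=ve_k-\omega_k\ge0$ for every $k$.

The degree of $i$ in $H_k$ equals the degree of $k$ in $G_i$. The sum of $\deg(k)-1$ over the columns of $G_i$ is $r-m_i+z_i=r-g+\delta_i$. With \eqref{eExcess}, we obtain
\begin{equation}\label{eDouble}
\sum_k\omega_k=v(r-g)+\sum_i\delta_i,\qquad v\Delta=\sum_k\zeta_k+\sum_i\delta_i.
\end{equation}
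This proves the first claim.

Let $v\ge3$. A regular column has $\omega_k=v$. If $k$ is not regular and $H_k$ is nonempty, then $t_k<v$ or $e_k\ge2$. So \eqref{eOmega} gives $\zeta_k\ge\max(1,e_k-1)$ and $\omega_k\le(v+2)\zeta_k$. By \eqref{eDouble}, the non-regular columns contribute at most $(v+2)v\Delta$ to $\sum_k\omega_k\ge v(r-g)$, and the second claim follows.
\end{proof}

Around the cycle of a regular column $k$, the labels alternate between $\theta_k$ and $-\theta_k$ for some nonzero $\theta_k\in\R/\Gamma$. We fix one of the two choices of sign. Thus, in \emph{every} graph $G_i$, column $k$ has exactly two edges, labelled $\theta_k$ and $-\theta_k$.

The \emph{core} of $G_i$ is what remains after repeatedly deleting vertices of degree at most one. The deleted vertices form tree components and trees hanging from the core. The next lemma shows that, if $\delta_i$ and $g$ are small, then the values $\theta_k$ in the core occupy few cosets of $\Z u_i$.

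\begin{lemma}\label{lCore}
For each treatment $i$, the following statements hold.

(i) If a regular column $k$ is outside the core of $G_i$, then $\theta_k\in\Z u_i$.

(ii) The core of $G_i$ contains at most $(n+1)\delta_i$ columns.

(iii) Let $K$ be a set of regular columns in the core of $G_i$, and let $F(\theta)$ be the number of $k\in K$ with $\theta_k=\theta$. Then
$$
\sum_{\ell}\max_{\theta\in\ell}F(\theta)\le6\delta_i+2g,
$$
where $\ell$ runs over the cosets of $\Z u_i$ in $\R/\Gamma$.
\end{lemma}

\begin{proof}
(i) The edges at $k$ are bridges. Apply \eqref{eCut} to one side of such a bridge.

(ii) At least $m_i-z_i=g-\delta_i$ components are trees, each with at least $n$ rows. So the core has at most $n\delta_i$ rows. It has at least twice as many edges as columns, and at most $z_i$ more edges than vertices. Hence it has at most $n\delta_i+z_i$ columns.

(iii) Split the core at its vertices of degree at least three into paths, possibly closed, which we call threads. A component that is a cycle counts as one thread, starting and ending at a row. Any other component has cycle rank $z\ge2$, at most $2(z-1)$ vertices of degree at least three, and hence at most $3(z-1)$ threads. There are thus at most $3z_i$ threads. Each column of $K$ is an inner vertex of exactly one of them.

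Orient each thread. For $k\in K$, let $\varphi_k=\pm\theta_k$ be the label of the edge by which $k$ is entered. Suppose that $k$ precedes $k'$ on a thread. Let $W$ consist of the vertices strictly between them and of the trees hanging from these vertices. By \eqref{eCut},
$$
\varphi_{k'}-\varphi_k=\rho(W)\,u_i,\qquad\rho(W)\ge1.
$$
So the values $\varphi_k$ on one thread lie in one coset of $\Z u_i$, and $\varphi_{k'}=\varphi_k$ forces $\rho(W)\ge n$.

For a thread $T$ meeting $K$, let $F_T(\theta)$ count its columns $k\in K$ with $\varphi_k=\theta$, and let $\mu_T=\max F_T$. The consecutive occurrences of a most frequent value give $\mu_T-1$ sets $W$ with at least $n$ rows each. All these sets are disjoint, also for different threads. Therefore $\sum_T(\mu_T-1)\le r/n=g$, and $\sum_T\mu_T\le3z_i+g$. Finally,
$$
F(\theta)\le\sum_T\big(F_T(\theta)+F_T(-\theta)\big),
$$
and each function $\theta\mapsto F_T(\pm\theta)$ is supported on one coset and bounded by $\mu_T$. The claim follows.
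\end{proof}

To combine the treatments, we use the inequality of \cite{LoomisWhitney}. Let $A$ be a finite subset of a product of $d\ge2$ sets, and let $A_i$ be its projection obtained by deleting coordinate $i$. Then $|A|^{d-1}\le\prod_i|A_i|$, and consequently
\begin{equation}\label{eLW}
\sum_{i=1}^d|A_i|\ge d\,|A|^{1-1/d}.
\end{equation}

\begin{theorem}\label{tLower}
Let $p$ be generic. Then $S(p;r,c)\ge S_0$. If $v\ge3$ and $r$ does not divide $c$, then
$$
S(p;r,c)\ge S_0+\frac{g+r^{(v-2)/(v-1)}}{60v^2}.
$$
\end{theorem}

\begin{proof}
Lemma \ref{lCount} gives $\Delta\ge0$. Now let $v\ge3$ and $n\ge2$. By Lemma \ref{lGroup}, $\Z u_i\cap\Z u_l=\{0\}$ for $i\ne l$. Since $\theta_k\ne0$, Lemma \ref{lCore}(i) shows that a regular column is outside the core of at most one $G_i$.

In particular, each regular column is in the core of $G_1$ or of $G_2$. Lemmas \ref{lCount} and \ref{lCore}(ii) give
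$$
(n-1)g=r-g\le(n+1)v\Delta+(v+2)\Delta\le(n-1)(4v+2)\Delta,
$$
so that
\begin{equation}\label{eG}
g\le(4v+2)\Delta.
\end{equation}

We next prove that
\begin{equation}\label{eR}
r^{1-1/d}\le4v(8v+13)\Delta.
\end{equation}
This is clear if $(v+2)\Delta\ge r/4$. Otherwise, since $r-g\ge r/2$, at least $r/4$ columns are regular. There are then a treatment $l$ and a set $K$ of at least $r/(4v)$ regular columns that lie in the core of $G_i$ for all $i\ne l$. Define $F$ as in Lemma \ref{lCore}(iii).

The elements $u_i$, $i\ne l$, generate a copy of $(\Z/n\Z)^d$. Split each level set $\{\theta:F(\theta)\ge t\}$, $t=1,2,\ldots$, into its intersections with the cosets of this subgroup. The sizes of the resulting sets $A$ sum to $|K|$. For each of them, the size of the projection along $u_i$ is the number of cosets of $\Z u_i$ that meet $A$. These sizes sum, over all $A$, to the left-hand side in Lemma \ref{lCore}(iii). By \eqref{eLW} and the subadditivity of $t\mapsto t^{1-1/d}$,
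$$
d\,|K|^{1-1/d}\le\sum_{i\ne l}(6\delta_i+2g)\le6v\Delta+2dg.
$$
As $v/d\le3/2$, inequality \eqref{eG} yields $|K|^{1-1/d}\le(8v+13)\Delta$, which implies \eqref{eR}. Adding \eqref{eG} and \eqref{eR}, we obtain $g+r^{1-1/d}\le(32v^2+56v+2)\Delta\le60v^2\Delta$.
\end{proof}

\section{Sparse optimal designs}
\label{sUpper}

We construct arrays in two stages. First, we fill a few cells with probability vectors so that all line sums are correct modulo one. Then we give each remaining cell a single treatment. The following lemma carries out the second stage by standard switching and concentration arguments.

For a partially filled array, let $a_{ij}$ be $cp_i$ minus the amount of treatment $i$ in row $j$, and let $b_{ik}$ be $rp_i$ minus its amount in column $k$.

\begin{lemma}\label{lComplete}
For each $v$, there is $\epsilon>0$ with the following property. Suppose that $c\ge r\ge1/\epsilon$, that at most a fraction $\epsilon$ of each line is filled, and that all $a_{ij}$ and $b_{ik}$ are integers with $a_{ij}\ge0$ and $b_{ik}\ge rp_i/2$. Then the empty cells can be filled with unit vectors to form a $p$-array.
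\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\epsilon\to0$, along which we may assume that $p$ converges. Call treatment $i$ \emph{light} if $p_i\to0$, and \emph{heavy} otherwise. We complete every sufficiently late member of the sequence. Note that $rp_i\ge b_{ik}\ge1$ and
$$
rcp_i/2\le\sum_kb_{ik}=\sum_ja_{ij}\le rcp_i.
$$

We place the light treatments one at a time. Each takes a fraction $o(1)$ of every line, so the filled fraction stays $o(1)$. For a light treatment $i$, mark $b_{ik}$ empty cells in each column $k$, always choosing an available row with the fewest marks. At least $r/2$ rows are always available, so no row receives more than $2cp_i+1\le3cp_i$ marks. Call a cell free if it is empty and unmarked.

Suppose that row $j$ has more than $a_{ij}$ marks. Then some row $j'$ has fewer than $a_{ij'}$. Choose a mark $(j,k)$. The number of marks $(j'',k')$ for which $(j'',k)$ or $(j',k')$ is not free is at most
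$$
o(r)\cdot3cp_i+o(c)\cdot rp_i=o(rcp_i).
$$
Hence both cells are free for some mark $(j'',k')$. Move the mark $(j,k)$ to $(j'',k)$, and the mark $(j'',k')$ to $(j',k')$. This transfers one mark from row $j$ to row $j'$ and preserves all other line counts, as well as the bound $3cp_i$. Repeating the step makes all row counts correct. We then assign treatment $i$ to the marked cells.

For the heavy treatments, $a_{ij}=cp_i-o(c)$ and $b_{ik}=rp_i-o(r)$. Independently for each column $k$, arrange $b_{ik}$ copies of each heavy treatment $i$ uniformly at random in the remaining empty cells. The number of copies of $i$ in row $j$ has mean $cp_i+o(c)$. For heavy $i\ne l$ and rows $j\ne j'$, the number of columns with a copy of $i$ in row $j$ and a copy of $l$ in row $j'$ has mean $cp_ip_l+o(c)$. There are at most $v^2c^2$ such counts, each a sum of $c$ independent indicators. By the inequality of \cite{Hoeffding}, each deviates from its mean by more than $c^{2/3}$ with probability at most $2\exp(-2c^{1/3})$. We can thus fix an arrangement with no such deviation.

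Fix a heavy treatment $l$. For each other heavy $i$, as long as row $j$ has too many copies of $i$ and row $j'$ too few, exchange a copy of $i$ in row $j$ with a copy of $l$ in row $j'$ within one column. Each row takes part in $o(c)$ exchanges in total, and $p_ip_l$ is bounded away from zero, so suitable columns never run out. At the end, the row sums are correct for all treatments except possibly $l$, and hence also for $l$.
\end{proof}

\begin{theorem}\label{tUpper}
For each $v\ge3$, there is a constant $C_v$ such that, whenever $\min_ip_i\ge6/r$,
$$
S(p;r,c)\le rc+(v-1)c+r+C_v\,r^{(v-2)/(v-1)}.
$$
\end{theorem}

\begin{proof}
By Proposition \ref{pSimple}, we may assume that $r$ is large in terms of $v$. Number the treatments so that $p_v\ge1/v$. Put $s_0=0$, $s_i=p_1+\cdots+p_i$, and
$$
\gamma=c/r,\qquad L=\lfloor r^{1/d}\rfloor-4,\qquad h=r-L^d.
$$
Then $8L^{d-1}\le h\le5d\,r^{1-1/d}$.

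A \emph{piece} of type $i\in\{0,\ldots,d\}$ and value $t\in\R$ is the probability vector $\{t\}\e_i+(1-\{t\})\e_{i+1}\in\R^v$, where $\e_0$ means $\e_v$. Call a line of length $m$ \emph{balanced} if its amount of each treatment $i$ is congruent to $mp_i$ modulo one. Suppose that a line contains only pieces, and that the values of those of type $i$ sum to $T_i$. Its amount of treatment $i$ is congruent to $T_i-T_{i-1}$, where $T_v$ means $T_0$. So the line is balanced if, for some real $\phi$,
\begin{equation}\label{eBalanced}
T_i=ms_i-\phi,\qquad i=0,\ldots,d.
\end{equation}

\emph{Step 1: the columns.} Label $L^d$ rows and $L^d$ columns by the points $y\in\{0,\ldots,L-1\}^d$. Call the other $h$ rows \emph{spare} and the other $c-L^d$ columns \emph{plain}. Let $y^{(i)}$ be $y$ with its $i$th coordinate increased by one. Define
$$
\phi_y=\sum_{i=1}^d\big(r\lfloor\gamma y_i\rfloor-cy_i\big)s_i,\qquad
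\nu(t)=\lfloor\gamma(t+1)\rfloor-\lfloor\gamma t\rfloor.
$$
Then $1\le\nu(t)<\gamma+1$ and
\begin{equation}\label{eStep}
\phi_{y^{(i)}}-\phi_y=\big(r\nu(y_i)-c\big)s_i.
\end{equation}
Give column $y$ one piece of each type $i=0,\ldots,d$, with value $rs_i-\phi_y$. Give each plain column one piece of each type $i=1,\ldots,d$, with value $rs_i$. By \eqref{eBalanced}, a column is balanced once its pieces are placed in distinct rows.

\emph{Step 2: the rows of the cube.} In row $y$, place the type-$0$ piece of column $y$. For each $i\ge1$ with $y_i\le L-2$, also place there the type-$i$ pieces of column $y^{(i)}$ and of $\nu(y_i)-1$ plain columns. Altogether, this uses at most $(\gamma-1)L^d$ plain pieces of type $i$, so at least $\gamma h$ of them are always unplaced. Each row takes fewer than $d\gamma$ plain pieces. Since $h>d$, we can choose them one by one without using a cell twice.

If all coordinates of $y$ are at most $L-2$, then row $y$ has $T_0=-\phi_y$ and, by \eqref{eStep},
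$$
T_i=rs_i-\phi_{y^{(i)}}+(\nu(y_i)-1)rs_i=cs_i-\phi_y,\qquad i=1,\ldots,d.
$$
Such a row is therefore balanced.

\emph{Step 3: the spare rows.} For each $i\ge1$, the number of unplaced pieces of type $i$ is
$$
c-L^{d-1}\lfloor\gamma(L-1)\rfloor\le\gamma h+2\gamma L^{d-1}\le5\gamma h/4.
$$
Place them one by one. The column of a piece has at least $h-d$ empty cells in spare rows; use one whose row has the fewest pieces of type $i$. As $h\ge16d$ for large $r$, that row has fewer than $4\gamma/3$ such pieces beforehand. It ends with at most $\lceil4\gamma/3\rceil\le2\gamma$.

Now all columns are balanced, and every row has at most $2\gamma$ pieces of each type. The unbalanced rows $j_1,\ldots,j_B$ number
$$
B\le h+dL^{d-1}\le6d\,r^{1-1/d}.
$$

\emph{Step 4: correcting the boundary.} For each $i=1,\ldots,d$ and, in turn, each $t=1,\ldots,B-1$, choose a column not yet used in this step whose cells in rows $j_t$ and $j_{t+1}$ are empty. Fill these cells with
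$$
\alpha\e_i+(1-\alpha)\e_v\qquad\text{and}\qquad(1-\alpha)\e_i+\alpha\e_v,
$$
where $\alpha\in[0,1)$ makes the amount of treatment $i$ in row $j_t$ congruent to $cp_i$. No row ever has more than $2\gamma v+2d$ filled cells. So at most $dB+2(2\gamma v+2d)<c$ columns are excluded, and the choice is possible.

The columns remain balanced. The total amount of treatment $i$ is therefore congruent to $rcp_i$, so the congruence for $i$ also holds in the last row $j_B$. The congruences for treatment $v$ follow from those for the other treatments. All lines are now balanced.

\emph{Step 5: completion.} A column contains at most $3\le rp_i/2$ units of each treatment $i$. A row contains at most $4\gamma+2\le cp_i$ units of treatment $i\le d$, and at most $4\gamma+2d\le cp_v$ units of treatment $v$. The filled fraction of each line is at most $4v/r$. Lemma \ref{lComplete} thus completes the array with unit vectors.

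Only the pieces and the cells of Step 4 can have more than one positive entry, and they have at most two. Their number is at most
$$
dc+L^d+2dB\le(v-1)c+r+12d^2r^{1-1/d}.
$$
This proves the theorem.
\end{proof}

If $v=2$ or $r\mid c$, the upper bound in Proposition \ref{pSimple} equals $S_0$. Together with Proposition \ref{pArrays} and Theorems \ref{tLower} and \ref{tUpper}, this gives the main result.

\begin{theorem}\label{tMain}
Let $q\in(-\infty,0]$, and let $S^*$ be the smallest support size of a $\Phi_q$-optimal design. For almost every $\lambda$, the following statements hold.

(i) $S^*\ge rc+(v-1)c+r-g$, with equality if and only if $v=2$ or $r$ divides $c$.

(ii) If $v\ge3$, $r$ does not divide $c$, and $\min_ip_i^*\ge6/r$, then
$$
\frac{g+r^{(v-2)/(v-1)}}{60v^2}\le S^*-\big(rc+(v-1)c+r-g\big)\le g+C_v\,r^{(v-2)/(v-1)}.
$$
\end{theorem}

\paragraph{Remarks}
\begin{itemize}
\item The conclusions of Theorem \ref{tMain} hold on an open set of full measure, so they also apply to a dense set of rational $\lambda$. Indeed, the vectors $p$ admitting an array supported within a given set form a polytope, and a polytope without generic points lies in a proper hyperplane of the simplex. For fixed $v$, $r$ and $c$, the lower bounds thus hold outside finitely many hyperplanes. Moreover, the unique maximizer $p^*$ depends continuously on $\lambda$.

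\item $E$-optimality is not strictly concave, and Proposition \ref{pArrays} does not cover it. However, the sparsification of \cite{Rosa19} preserves the treatment proportions and the information matrix. Applied to a product design with uniform covariate marginal, it yields a design given by a $p$-array, by the case of equality in \eqref{ePsi}. Our bounds on $S(p;r,c)$ therefore limit that procedure for every criterion.
\end{itemize}

\section{Examples}
\label{sExamples}

\begin{example}
For $A$-optimality, $p^*$ minimizes
$$
\Big(\sum_i\frac{p_i}{\lambda_i}\Big)\Big(\sum_i\frac{\|\Q^T\e_i\|^2}{p_i}+\kappa^2\big(r(r-1)+c(c-1)\big)\Big).
$$
Choose $\kappa^{-2}=r(r-1)+c(c-1)$, so that the covariates do not overwhelm the treatments as the layout grows. Then $p^*$ does not depend on $r$ and $c$, and $\min_ip_i^*\ge6/r$ for all large $r$. For almost every fixed $\lambda$, formula \eqref{eMain} thus holds for all large coprime $r\le c$. With three and four treatments, it reads
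$$
S^*=rc+2c+r+\Theta(r^{1/2})\qquad\text{and}\qquad S^*=rc+3c+r+\Theta(r^{2/3}).
$$
The corresponding guarantees \eqref{eLP} are $rc+2c+2r-2$ and $rc+3c+3r-3$.
\end{example}

\begin{example}
For $D$-optimality, the Cauchy--Binet formula shows that a power of $\psi(p)$ is proportional to $(\1^Tp)^{r+c-3}\prod_ip_i$. Let $\lambda_v$ be the largest precision. Then \eqref{eGrad} becomes
$$
\frac1{p_i^*}=\frac{\lambda_v}{\lambda_ip_v^*}+\Big(\frac{\lambda_v}{\lambda_i}-1\Big)(r+c-3),
$$
and in particular $p_v^*\ge1/v$. Suppose that $\lambda_v\le1.05\lambda_i$ for all $i$, that $c\le2r$ and that $r\ge63v$. Then $1/p_i^*\le1.05v+0.15r\le r/6$, so the condition on $p^*$ in Theorem \ref{tMain}(ii) holds.

In contrast, suppose that $\lambda_v\ge v\lambda_i$ for all $i<v$. Then $1/p_i^*>(v-1)r$ for $i<v$, and so $p_v^*>1-1/r$. By Proposition \ref{pSimple}, $S^*=rc+(v-1)(r+c-g)$. For coprime $r$ and $c$, every vertex is then a sparsest optimal design.
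\end{example}

\begin{example}
In Example 2 of \cite{Rosa19}, $v=r=3$, $c=5$ and $\lambda=(4,1,1)^T$. The $E$-optimal treatment proportions $(3,4,4)^T/11$ give $p=(3,1,1)^T/5$, and linear programming reduced the support from 45 points to 28. The array in Table \ref{tblExample} gives a design with the same information matrix and 25 points.

No $p$-array is sparser. Although $p$ is not generic, no nonempty proper subfamily of the numbers $rp_i=9/5,\,3/5,\,3/5$ has an integer sum. The support graph of each column is therefore connected, as in the proof of Lemma \ref{lCount}, and has at least five edges.
\end{example}

\begin{table}[t]
\centering
\begin{tabular}{c|ccccc}
\hline
$j\backslash k$ & 1 & 2 & 3 & 4 & 5\\
\hline
1 & $(4,1,0)$ & $(4,1,0)$ & $(0,3,2)$ & $(5,0,0)$ & $(2,0,3)$\\
2 & $(0,2,3)$ & $(5,0,0)$ & $(4,0,1)$ & $(4,0,1)$ & $(2,3,0)$\\
3 & $(5,0,0)$ & $(0,2,3)$ & $(5,0,0)$ & $(0,3,2)$ & $(5,0,0)$\\
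\hline
\end{tabular}
\caption{The vectors $5(X_{1jk},X_{2jk},X_{3jk})$ of a sparsest array for $p=(3,1,1)^T/5$. The design weights are proportional to $X_{ijk}/\lambda_i$.}
\label{tblExample}
\end{table}

\section{Discussion}

How much can be gained over the linear programming guarantee depends on the optimal proportions. For coprime $r$ and $c$, nothing can be gained if one of them exceeds $1-1/r$. If all are at least $6/r$, then for fixed $v\ge3$ and almost all variances the largest possible gain is $(v-2)r-\Theta(r^{(v-2)/(v-1)})$. These gains concern the points beyond the $rc$ that every optimal design needs.

We have not determined the minimum when some proportion is below $6/r$ but none exceeds $1-1/r$, unless $v=2$ or $r\mid c$. For generic $p$, it lies between the bounds of Theorem \ref{tLower} and Proposition \ref{pSimple}. The proof of Theorem \ref{tLower} never uses the nonnegativity of the weights, whereas the equality in Proposition \ref{pSimple} rests on it, so an answer in this range would probably have to combine both arguments. The threshold $6/r$ and the constants in Theorem \ref{tMain}(ii) have not been optimized, and the construction is intended for large layouts.

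\end{document}
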